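# Verification as Bargaining: What a Model Learns from Verified Synthesized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard defence against model collapse is to keep a synthesized label only if one or more verifiers approve it. When the generator and the verifiers are linear classifiers, every positive combination of them fits the surviving data perfectly. We ask which combination logistic regression learns. As the ridge penalty vanishes, it learns a *bargaining solution* between the parties, and this solution does not depend on the input distribution. Hard verifiers yield the Nash solution, safety margins yield the egalitarian solution, and the acceptance curves in between yield the $\alpha$-fair solutions with $1<\alpha<\infty$. If all parties share one curve and never approve a label they disagree with, no other rule is possible. In the Nash case we find a sharp phase transition. With $k$ hard parties and $N$ samples, the model converges when the penalty is much larger than $N^{-1-2/k}$, and remains random in the limit when it is much smaller. The random limit still satisfies Nash's equations exactly in expectation, and we compute its law in the plane.

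## 1 Introduction

Training on generated data can degrade a model (Shumailov et al., 2024). Feng et al. (2025) proposed verification as a remedy. In their model, a linear generator labels points from a Gaussian mixture, a linear verifier discards the labels it disagrees with, and a student runs ridge logistic regression on the rest. They summarize a verifier by $p_\star=1/(1+\psi/\phi)$, where $\phi$ and $\psi$ are its acceptance rates on correct and incorrect labels. The student succeeds when the generator's error rate is below $p_\star$.

Their analysis concerns a high-dimensional limit in which any direction with a fixed positive correlation with the class mean is a perfect classifier. It therefore does not need to identify the direction that is learned. Nor do the labels identify it: the surviving data are classified without error by the generator, by the verifier, and by everything in between.

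So **when a generator and its verifiers disagree, where between them does the student land?**

We show that the student settles the disagreement as an arbitrator would. Give party $i$, with unit weight vector $v_i$, the utility $v_i^\top u$ for a student direction $u$. With hard verification and a vanishing penalty, the student maximizes the Nash product $\prod_i v_i^\top u$, although it never sees the vectors $v_i$ or any rejected example.

Our contributions are the following.

- At every fixed penalty, exactly one linear verifier makes the student Bayes-optimal. It is the generator's mirror image, and the oracle fails (Section 3).
- We determine the limiting student for linearly independent parties, any regularly varying acceptance profile, and a broad class of input distributions. We also prove a converse (Theorem 4.2).
- We locate the penalty below which the student stops converging, and describe the random limit that takes over (Theorem 4.3).

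## 2 Related Work

**Verified Synthesized Data.** El Firdoussi et al. (2025) extend the label-noise model of Feng et al. with random matrix theory. The closest analysis of agreement pruning is by Dohmatob et al. (2025), who compute the exact high-dimensional test error for the squared loss, Gaussian inputs and one pruner. In linear regression, Yi et al. (2025) show that one verified round leaves a bias and that repeated rounds converge to the verifier. Sheen and Zhou (2026) give finite-sample risk bounds in a related setting. Li and Cai (2026) show, for squared loss, that a supervisor's accuracy does not determine its value to a student. We treat the logistic loss and several verifiers, and obtain limits that are free of the input distribution.

**Bargaining in Learning.** The solution concepts are due to Nash (1950), Kalai (1977), and Mo and Walrand (2000). Navon et al. (2022) and Ban and Ji (2024) deliberately solve the same game as ours, with linear utilities on a ball, to combine task gradients. Falahati et al. (2026) were earlier in linking curation to bargaining. They retrain an unconstrained density, with one randomly chosen reward deciding each selection. For well-separated rewards, the limiting mixture weights equal the sampling probabilities, which is a weighted Nash point. Our mechanism is different: it needs one round of unanimous approval, and the acceptance curves determine both the bargaining rule and its weights.

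**Implicit Bias.** On a fixed separable sample, weakly penalized logistic regression finds the maximum-margin direction (Rosset et al., 2003), as does gradient descent (Soudry et al., 2018). Other loss tails give other directions (Ji et al., 2020). Here the sample grows and the margin typically tends to zero. Our use of Poisson limits and convexity follows work on extremal regression (Knight, 2001; Chernozhukov, 2005). Our expectation identity uses a perturbation argument in the spirit of Pimentel (2014).

## 3 Warmup

We begin with the isotropic mixture in a fixed dimension $d\ge2$. Let $y$ be uniform on $\{\pm1\}$, let $x\mid y\sim N(y\mu,I_d)$ with $\mu\neq0$, and let $e=\mu/\|\mu\|$ be the Bayes direction. The generator outputs $y'=\operatorname{sign}(v_1^\top x)$, and the verifier keeps the example if $y'v_2^\top x>0$. Here $v_1,v_2$ are linearly independent unit vectors with $0<v_1^\top e<1$. Let $w_\lambda$ be the infinite-sample ridge logistic student.

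**Proposition 3.1.** *For every $\lambda>0$, the student $w_\lambda$ is a positive multiple of $e$ if and only if*
$$v_2=2(v_1^\top e)\,e-v_1 .$$
*It is never a positive multiple of $e$ under oracle pruning, which keeps exactly the examples with $y'=y$.*

The proof is in Appendix C. The successful verifier is exactly as inaccurate as the generator and has $p_\star<1$, while the oracle has $p_\star=1$. This does not contradict the theorem of Feng et al., whose concentration condition requires $d\to\infty$. It does show that in fixed dimension $p_\star$ can rank verifiers in the wrong order. The generator keeps an influence on the student even after all its mistakes are removed. We now quantify that influence.

## 4 Theoretical Insights

### 4.1 Setting

**Data Distribution.** True labels play no role in training, so we only constrain the inputs.

**Condition 4.1.** The input $x\in\mathbb R^d$ has a continuous density with $0<f(x)\le Ce^{-\|x\|/C}$ for some constant $C$.

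This includes every finite mixture of nondegenerate Gaussians. We assume it throughout.

**Synthesized Data.** A *panel* consists of $k\ge2$ linearly independent unit vectors $v_1,\dots,v_k$ and nondecreasing *acceptance curves* $A_i:\mathbb R\to[0,1]$. We write $V=[v_1,\dots,v_k]$ and $G=V^\top V$.

Party 1 is the generator, and $A_1(s)+A_1(-s)\le1$. It emits each label $y'\in\{\pm1\}$ with probability $A_1(y'v_1^\top x)$ and otherwise abstains. Each verifier $i\ge2$ independently approves with probability $A_i(y'v_i^\top x)$. We set $q=1$ if a label is emitted and all verifiers approve, and $q=0$ otherwise. Section 3 is the case of two *hard* parties, $A_i(s)=1[s>0]$.

**Downstream Model.** Let $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$. From $N$ independent draws, the student $\widehat w_N$ minimizes
$$L_N(w)=\frac1N\sum_{j=1}^Nq_j\,\ell(y_j'x_j^\top w)+\frac\lambda2\|w\|^2 .$$
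Its infinite-sample version $w_\lambda$ minimizes $\mathcal R(w)+\frac\lambda2\|w\|^2$, where $\mathcal R(w)=\mathbb E[q\,\ell(y'x^\top w)]$. We denote their directions by $\widehat u_N$ and $u_\lambda$.

### 4.2 Acceptance Curves and Bargaining Solutions

For $c\in(0,\infty)^k$ and $\alpha\in[1,\infty]$, the *$\alpha$-fair solution* $u_{\alpha,c}$ is the unique maximizer over $\{\|u\|\le1,\ V^\top u>0\}$ of
$$
\mathcal W(u)=\begin{cases}\sum_i c_i\log (v_i^\top u), & \alpha=1\quad\text{(Nash)},\\[2pt]
\sum_i c_i^\alpha\,(v_i^\top u)^{1-\alpha}/(1-\alpha), & 1<\alpha<\infty,\\[2pt]
\min_i\, v_i^\top u/c_i, & \alpha=\infty\quad\text{(egalitarian)}.\end{cases}
$$
Inequalities between vectors are coordinatewise.

A curve is *strict* if it vanishes on $(-\infty,0]$ but not everywhere. A strict party never approves a label it disagrees with. Its *profile* is
$$m_i(t)=\frac{\int_0^\infty s\,e^{-ts}A_i(s)\,ds}{\int_0^\infty e^{-ts}A_i(s)\,ds},\qquad t>0 .$$
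For large $t$, this is the typical margin of the least confident examples that the party approves.

Recall that $m$ is *regularly varying* with index $\gamma$ if $m(rt)/m(t)\to r^\gamma$ as $t\to\infty$, for every $r>0$. A panel of strict parties has **type $(\alpha,c)$** if $m_i(t)\sim c_i\,m(t)$ for all $i$, with $m$ regularly varying of index $-1/\alpha$. There are three basic examples.

| Curve for $s>0$ | Profile | Type |
|---|---|---|
| Power: $A_i(s)\sim\kappa_is^{\beta_i-1}$ as $s\downarrow0$, with $\kappa_i>0$, $\beta_i\ge1$ | $\sim\beta_i/t$ | $(1,\beta)$ |
| Cautious: $A_i(s)=\exp\big(-c_i^\alpha s^{1-\alpha}/(\alpha-1)\big)$ | $\sim c_it^{-1/\alpha}$ | $(\alpha,c)$ |
| Safety margin: $A_i(s)=1[s>c_i]$ | $c_i+1/t$ | $(\infty,c)$ |

Hard parties are power parties with $\beta_i=1$. The second row follows from Laplace's method after substituting $s=c_it^{-1/\alpha}r$.

### 4.3 The Student in the Infinite-Sample Regime

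**Theorem 4.2.** *Let $\lambda\to0$.*

*(i) If the panel has type $(\alpha,c)$, then $u_\lambda\to u_{\alpha,c}$, whatever the density $f$.*

*(ii) Conversely, let $A$ be a strict curve. Suppose that $u_\lambda$ converges for every $d$, $f$ and panel in which all parties use $A$. Then the profile of $A$ is regularly varying with index $-1/\alpha$ for some $\alpha\in[1,\infty]$. Hence the limit is always $u_{\alpha,\mathbf 1}$.*

*(iii) For the non-strict curves $A_i(s)=\sigma(c_is)$, the limit is the utilitarian solution, which maximizes $\sum_ic_iv_i^\top u$ over the unit ball.*

Part (iii) is the familiar product-of-experts identity (Hinton, 2002), included for comparison.

The idea behind (i) is as follows. For $w=\sum_i a_iv_i$ with large coefficients, the risk behaves like a product of the Laplace transforms of the curves, evaluated at the $a_i$. The first-order condition then reads $v_i^\top w\propto m_i(a_i)$. For a regularly varying profile, this is the optimality condition of the $\alpha$-fair problem. The proof is in Appendix A.

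### 4.4 A Phase Transition in the Penalty

We now let $N\to\infty$ and $\lambda\to0$ together. For $u=Va\ne0$, define the *share* of party $i$ by
$$\operatorname{sh}_i(u)=\frac{a_i\,v_i^\top u}{\|u\|^2}.$$
The shares sum to one. Among unit vectors with $a>0$, the Nash solution $u_{1,\beta}$ is characterized by its first-order condition
$$\operatorname{sh}_i(u)=\beta_i/B\quad\text{for all } i,\qquad B:=\textstyle\sum_i\beta_i .$$

**Theorem 4.3.** *Consider a panel of power parties. Let $\lambda=\lambda_N\to0$ and $\lambda_\star:=N^{-1-2/B}$.*

*(i) If $\lambda/\lambda_\star\to\infty$, then $\widehat u_N\to u_{1,\beta}$ in probability.*

*(ii) If $\lambda/\lambda_\star\to0$, then $\widehat u_N$ converges in distribution to a random positive combination $U$ of the $v_i$. The law of $U$ has no atoms, does not depend on the sequence $\lambda_N$, and satisfies*
$$\mathbb E\,\operatorname{sh}_i(U)=\beta_i/B\quad\text{for all } i .$$

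*(iii) Let $k=2$, let $\theta=\angle(v_1,v_2)$, and let $\Delta$ be the signed angle from their bisector to $U$, counted towards $v_2$. Then*
$$\Delta\overset{d}{=}\tfrac12\arcsin\big((2Z-1)\sin\theta\big),\qquad Z=\sum_{j=1}^{d-1}W_jX_j .$$
*Here the $X_j$ are i.i.d. $\operatorname{Beta}(\beta_2,\beta_1)$, and $W$ is a random probability vector independent of them.*

For the hard generator and verifier of Feng et al., the threshold is $\lambda_\star=N^{-2}$. Below it, in dimension two, $\sin2\Delta$ is **uniform on $[-\sin\theta,\sin\theta]$ for every input density**. In any dimension,
$$\mathbb E\sin^22\Delta=\frac{\sin^2\theta}{3}\,\mathbb E\sum_jW_j^2\ \ge\ \frac{\sin^2\theta}{3(d-1)} .$$
Two students trained on independent verified datasets therefore keep disagreeing, however large the datasets are. The reason is that a bounded number of examples, lying near all the decision boundaries at once, decide the outcome. The proof is in Appendix B.

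**Remark 4.4.** Parts (ii) and (iii) also hold for the maximum-margin classifier. For each $N$ it is the limit of $\widehat u_N$ as $\lambda\to0$ (Rosset et al., 2003), so it suffices to let $\lambda_N$ vanish fast enough.

### 4.5 Some Consequences of Theorems 4.2 and 4.3

Let $e$ denote the Bayes direction.

**A Bayes-Optimal Verifier Halves the Angle.** With two hard parties, the Nash solution is their bisector. Verifying with $v_2=e$ thus removes exactly half of the generator's angular error. For two power parties, the Nash solution lies at the angle $\delta$ from the bisector given by $\sin2\delta=\frac{\beta_2-\beta_1}{\beta_1+\beta_2}\sin\theta$. A party gains influence by being more reluctant near its own boundary.

**Errors Must Cancel.** The Nash student equals $e$ if and only if $V^\top e>0$ and
$$\sum_i\beta_i\Big(\frac{v_i}{v_i^\top e}-e\Big)=0 .$$
No party needs to be accurate. If $e=Va$ with $a>0$ and $V^\top e>0$, the exponents $\beta_i\propto a_i\,v_i^\top e$ give a Bayes-optimal student. If $k$ hard parties lie at an angle $\vartheta<\pi/2$ from $e$ with mutually orthogonal errors, symmetry puts the student at angle $\arctan(\tan\vartheta/\sqrt k)$.

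**A Sampling Generator Has No Say.** The proof of Theorem 4.3(i) is unchanged if the density of the signed examples $y'x$ is multiplied by a bounded, positive, continuous function. It also covers a single strict party. Hence a sigmoid generator checked by one hard verifier yields the verifier itself. This agrees with the simulations of Feng et al., where labels are generated through a sigmoid and the verifier $e$ attains Bayes accuracy.

**Repeated Retraining.** Iteration removes the generator from the bargain. The following is a several-verifier counterpart, for classification, of the long-run result of Yi et al. (2025).

**Corollary 4.5.** *In a panel of power parties, repeatedly replace $v_1$ by the limiting student $u_{1,\beta}$. The iterates converge to the Nash solution of the verifiers alone, with weights $\beta_2,\dots,\beta_k$.*

## 5 Discussion and Limitations

Verification acts as a rule for merging the generator with its verifiers. For a weakly penalized linear student, the rule is set by how each party treats the examples it barely approves. The average acceptance rates $\phi$ and $\psi$ do not capture this.

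Our results are asymptotic in fixed dimension and give no rates. They assume binary labels and linearly independent linear parties. Theorem 4.3 covers power curves only and leaves out the critical case $\lambda\asymp\lambda_\star$. The weights $W$ in part (iii) are constructed explicitly from a Poisson process, but we have no closed form for their law when $d>2$. We report no experiments, and whether nonlinear students behave similarly is open.

## A Proof of Theorem 4.2

We use two facts about regular variation (Bingham et al., 1987, Theorems 1.5.2 and 1.5.12). The convergence $m(rt)/m(t)\to r^\gamma$ is locally uniform in $r>0$. The inverse of a continuous increasing function of index $\gamma>0$ has index $1/\gamma$.

### A.1 Preliminary Computations

Let $V^\perp$ be the orthogonal complement of the $v_i$, and write $w=Va+b$ with $b\in V^\perp$. For a signed example $z=y'x$, let $s=V^\top z$ and let $\xi$ be the projection of $z$ on $V^\perp$. Then $w^\top z=a^\top s+b^\top\xi$. When $d=k$, both $b$ and $\xi$ are absent.

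On the event $q=1$, the pair $(s,\xi)$ has the sub-probability density
$$h(s,\xi)\prod_iA_i(s_i),\qquad h(s,\xi)=\frac{f(z)+f(-z)}{\sqrt{\det G}} .$$
The function $h$ is positive, continuous, even, and at most $Ce^{-\|\xi\|/C}$. Constants $C$ may change from line to line.

Suppose that the curves are strict. Let $\widehat A_i(t)=\int_0^\infty e^{-ts}A_i(s)\,ds$, and let $Q_{i,t}$ be the law with density $e^{-ts}A_i(s)/\widehat A_i(t)$. Its mean is $m_i(t)=-(\log\widehat A_i)'(t)$. This decreases in $t$, since its derivative is minus a variance. Because $A_i$ is nondecreasing,
$$\text{under } Q_{i,t},\ \ ts\text{ stochastically dominates }\operatorname{Exp}(1),\quad\text{and so}\quad t\,m_i(t)\ge1. \tag{1}$$

By dominated convergence, $\mathcal R(tV\mathbf 1)\to0$ as $t\to\infty$. Since $\mathcal R$ is positive and continuous, it follows that
$$\mathcal R(w_\lambda)\to0\quad\text{and}\quad\|w_\lambda\|\to\infty\qquad(\lambda\to0). \tag{2}$$

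For $a>0$, let $\mathcal Z(a)=\prod_i\widehat A_i(a_i)$, and let $\mathbb E_a$ denote expectation over independent $s_i\sim Q_{i,a_i}$. Put $\omega(t)=e^t\ell(t)$, which lies in $[\log2,1]$ for $t\ge0$. Finally, define
$$g(s)=\int h(s,\xi)\,d\xi,\qquad g_-(s)=\int\min\{h(s,\xi),h(s,-\xi)\}\,d\xi .$$
Both are bounded, positive and continuous, and $g_-(0)=g(0)$ because $h$ is even.

**Lemma A.1.** *For $a>0$, $\tilde a\le a$ and $b\in V^\perp$,*
$$\mathcal R(Va)=\mathcal Z(a)\,\mathbb E_a[g(s)\,\omega(a^\top s)],\qquad \mathcal R(V\tilde a+b)\ge\mathcal Z(a)\,\mathbb E_a[g_-(s)\,\omega(a^\top s)].$$

*Proof.* The identity follows by integrating out $\xi$. For the inequality, bound $h$ below by $\min\{h(s,\xi),h(s,-\xi)\}$ and average over $\pm\xi$. By convexity and monotonicity, the average of $\ell(\tilde a^\top s\pm b^\top\xi)$ is at least $\ell(a^\top s)$ for $s\ge0$. ∎

### A.2 The Dual Bargaining Problem

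Let $\rho=1/\alpha$. On $\mathcal A=\{a\ge0:\|Va\|\le1\}$, and more generally for $a\ge0$, define
$$\Phi(a)=\sum_ic_i\int_1^{a_i}t^{-\rho}\,dt\ \in[-\infty,\infty).$$

**Lemma A.2.** *$\Phi$ has a unique maximizer $a^*$ on $\mathcal A$, and $Va^*$ is the unique maximizer of $\mathcal W$.*

*Proof.* A maximizer of $\Phi$ exists by compactness. Both objectives are concave, and any feasible point strictly inside the ball can be improved. Since the ball is strictly convex, each has at most one maximizer. Put $u=Va^*$, a unit vector.

If $\rho>0$, the infinite slope of $\Phi$ at $a_i=0$ forces $a^*>0$. Thus $c_i(a_i^*)^{-\rho}=\eta\,v_i^\top u$ for some $\eta>0$. This gives $V^\top u>0$ and
$$\nabla\mathcal W(u)=\sum_ic_i^\alpha(v_i^\top u)^{-\alpha}v_i=\eta^\alpha u,$$
so $u$ maximizes $\mathcal W$.

If $\rho=0$, the KKT conditions give $c_i\le\eta\,v_i^\top u$, with equality when $a_i^*>0$. Hence $\eta=c^\top a^*$ and $\mathcal W(u)=1/\eta$. Any feasible $u'$ satisfies $\eta\,\mathcal W(u')\le\sum_ia_i^*v_i^\top u'=u^\top u'\le1$. ∎

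### A.3 Proof of Part (i)

Take $\lambda_n\to0$ and put $R_n=\|w_{\lambda_n}\|$ and $K_n=R_nm(R_n)$. Along a subsequence, $u_{\lambda_n}\to Va+b$ and $K_n\to K$, where $K\in(0,\infty]$ by (1). We must show that $b=0$ and $a=a^*$.

By (2) and Fatou's lemma, $a^\top s+b^\top\xi\ge0$ for almost every surviving example. The density is positive for all $\xi$ once every $s_i$ is large. Therefore $b=0$ and $a\in\mathcal A$.

Fix $a'\in\mathcal A$ with $a'>0$, and let $a''=a+\varepsilon\mathbf 1$ with $\varepsilon>0$. The vector $w_{\lambda_n}$ minimizes $\mathcal R$ on the ball of radius $R_n$, so $\mathcal R(w_{\lambda_n})\le\mathcal R(R_nVa')$. For large $n$, Lemma A.1 gives
$$\log\frac{\mathcal Z(R_na'')}{\mathcal Z(R_na')}\ \le\ \delta_n:=\log\frac{\mathbb E_{R_na'}[g(s)\,\omega(R_na'^\top s)]}{\mathbb E_{R_na''}[g_-(s)\,\omega(R_na''^\top s)]} .$$
By regular variation, the left side equals
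$$\sum_i\int_{a_i''}^{a_i'}R_nm_i(R_nt)\,dt=K_n\big(\Phi(a')-\Phi(a'')+o(1)\big).$$
We claim that $\delta_n/K_n\to0$.

*Case $K=\infty$.* The means of the $s_i$ are bounded, so both families of laws are tight. Both expectations thus stay between positive constants, and $\delta_n=O(1)$.

*Case $K<\infty$.* For every $t>0$ we have $1\le R_nt\,m_i(R_nt)\to c_iKt^{1-\rho}$. This forces $\rho=1$. Under $Q_{i,R_nt}$, the Laplace transform of $R_nts_i$ at $r\ge0$ is
$$\frac{\widehat A_i(R_nt(1+r))}{\widehat A_i(R_nt)}=\exp\Big(-\int_t^{t(1+r)}R_nm_i(R_nx)\,dx\Big)\longrightarrow(1+r)^{-c_iK},$$
and the limit does not depend on $t$. So in both expectations $s\to0$ in probability, and the argument of $\omega$ converges to the same Gamma law. Since $g(0)=g_-(0)$, we get $\delta_n\to0$.

In both cases $\Phi(a')\le\Phi(a+\varepsilon\mathbf 1)$. Letting $\varepsilon\to0$ and $a'\to a^*$ gives $\Phi(a)\ge\Phi(a^*)$. Hence $a=a^*$. ∎

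### A.4 Proof of Part (ii)

Let $m$ be the profile of $A$, and put $\Psi(t)=t/m(t+1)$. This is a continuous increasing bijection of $(0,\infty)$, and $\Psi(t)/t$ is nondecreasing. So $\chi(x)=\log\Psi^{-1}(e^x)$ is increasing and 1-Lipschitz.

Fix $\gamma\in(0,1)$ and $d=k\ge3$. Take $v_1^\top v_2=\gamma$, all other pairs orthogonal, and $f(x)\propto\exp(-\sum_i|v_i^\top x|)$. Write $w_\lambda=Va$. By symmetry, $a_1=a_2$ and $a_3=\dots=a_k$, so $(Ga)_1=(1+\gamma)a_1$ and $(Ga)_3=a_3$. The first-order condition is
$$\lambda(Ga)_i=C\int s_i\,\sigma(-a^\top s)\,e^{-\mathbf 1^\top s}\prod_jA(s_j)\,ds .$$
In particular $a>0$. Using $\sigma(-t)=e^{-t}\sigma(t)$, the right side equals $C\,\mathcal Z(a+\mathbf 1)\,m(a_i+1)\,\vartheta_i$, where
$$\vartheta_i=\frac{\mathbb E_{a+\mathbf 1}[s_i\,\sigma(a^\top s)]}{\mathbb E_{a+\mathbf 1}[s_i]}\in[\tfrac12,1].$$
Consequently
$$\Psi(a_3)=(1+\gamma)\,\Psi(a_1)\,\vartheta_3/\vartheta_1 . \tag{3}$$
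It follows that $|\log(a_3/a_1)|\le\log4$, and by (2) every $a_i\to\infty$.

Once $a\ge\mathbf 1$, the bound $1-\sigma(t)\le e^{-t}$, independence and (1) give
$$1-\vartheta_i\le\prod_{j\ne i}\mathbb E_{a+\mathbf 1}\big[e^{-a_js_j}\big]\le\prod_{j\ne i}\Big(1+\frac{a_j}{a_j+1}\Big)^{-1}\le(2/3)^{k-1}.$$
Put $x=\log\Psi(a_1)$, $r=\log(1+\gamma)$ and $\varepsilon_k=-\log(1-(2/3)^{k-1})$. Then (3) implies
$$\big|\log(a_3/a_1)-\big(\chi(x+r)-\chi(x)\big)\big|\le\varepsilon_k .$$
By hypothesis, $\log(a_3/a_1)$ converges as $\lambda\to0$. Also, $x$ is continuous in $\lambda$ and tends to infinity. So the upper and lower limits of $\chi(x+r)-\chi(x)$ as $x\to\infty$ differ by at most $2\varepsilon_k$.

The function $\chi$ does not depend on $k$. Letting $k\to\infty$ shows that the limit exists for all $r\in(0,\log2)$, and by telescoping for all $r>0$. It is additive and monotone in $r$, so it equals $\kappa r$ for some $\kappa\le1$. Then $\chi(x)/x\to\kappa$, and the bound $\Psi(t)\le t(t+1)$ from (1) gives $\kappa\ge1/2$.

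Thus $\Psi^{-1}$ has index $\kappa$, $\Psi$ has index $1/\kappa$, and $m$ has index $1-1/\kappa\in[-1,0]$. Part (i) identifies the limit. ∎

### A.5 Proof of Part (iii)

Given $x$ and $q=1$, the odds of $y'=1$ are $\prod_i\sigma(c_iv_i^\top x)/\sigma(-c_iv_i^\top x)=\exp(x^\top Vc)$. The logistic model is therefore well specified, and $Vc$ is the unique minimizer of $\mathcal R$. Since $\|w_\lambda\|\le\|Vc\|$ and $\mathcal R(w_\lambda)\to\mathcal R(Vc)$, we get $w_\lambda\to Vc$. ∎

## B Proof of Theorem 4.3

### B.1 Preliminary Computations

Let $\nu_R$ be $R^B$ times the sub-probability law of $(S,\xi):=(Rs,\xi)$ on the event $q=1$. Its density is $R^{B-k}h(S/R,\xi)\prod_iA_i(S_i/R)$. As $R\to\infty$, this converges pointwise to the density of
$$\nu(dS,d\xi)=h(0,\xi)\prod_i\kappa_iS_i^{\beta_i-1}\,dS\,d\xi\qquad(S>0),$$
and it is dominated by $Ce^{-\|\xi\|/C}\prod_iS_i^{\beta_i-1}$.

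Write $t=a^\top S+b^\top\xi$, and $t_j$ for its value on example $j$. We use two observations.

- **(D)** If $a>0$, then $\ell(t)$, $\ell(t)^2$ and $1[t\le r]$ are integrable against the dominating density, because their integrals over $S$ grow polynomially in $\|\xi\|$. Dominated convergence therefore applies to them.
- **(I)** For each $i$ and $n$, the set $\{\|\xi\|<1/n,\ S_l<1/n\text{ for all }l\ne i\}$ has infinite $\nu$-measure. In particular, $\nu\{t\le1/2\}=\infty$ if some $a_i\le0$.

We also need the standard convexity lemma.

**Lemma B.1.** *Let $F_N(a,b)\ge0$ be finite random convex functions with minimizers $(\hat a_N,\hat b_N)$. Suppose their finite-dimensional distributions converge, in $[0,\infty]$, to those of $F$. Suppose that almost surely $F$ is convex, lower semicontinuous and finite on a nonempty open set, has bounded sublevel sets, and has minimizers that all share one component $\hat a$. Then $\hat a_N\Rightarrow\hat a$ and $\hat b_N$ is tight.*

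*Proof.* For deterministic functions of this kind, pointwise convergence on a dense set implies that the minimizers are bounded and cluster only at minimizers of $F$ (Rockafellar and Wets, 1998, 7.17, 7.32(c) and 7.33). The values on a countable dense set determine all the functions involved. Apply Skorokhod's representation to these values. ∎

### B.2 Above the Threshold

Take $R=\lambda^{-1/(B+2)}$. The hypothesis says that $R\to\infty$ and $R^B/N\to0$. Define
$$F_N(a,b)=R^BL_N(RVa+b)=\frac{R^B}N\sum_jq_j\ell(t_j)+\frac12\|Va\|^2+\frac{\|b\|^2}{2R^2}.$$
The first term has mean $\int\ell(t)\,d\nu_R$ and variance at most $(R^B/N)\int\ell(t)^2d\nu_R$. For $a>0$, (D) shows that it converges in probability to $\int\ell(t)\,d\nu$. For other $a$, this integral is infinite by (I), and the same argument on growing bounded sets shows that $F_N\to\infty$.

Substituting $S_i\mapsto S_i/a_i$, the limit for $a>0$ is
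$$F(a,b)=J(b)\prod_ia_i^{-\beta_i}+\frac12\|Va\|^2,\qquad J(b)=\int\ell(\mathbf 1^\top S+b^\top\xi)\,d\nu .$$
Here $J$ is positive and continuous, and $J(b)\to\infty$ as $\|b\|\to\infty$. The function $F$ is convex, and $\|Va\|^2$ is strictly convex, so Lemma B.1 applies.

The component $\hat a$ maximizes $\sum_i\beta_i\log a_i$ among vectors $a>0$ with $\|Va\|=\|V\hat a\|$. By Lemma A.2, $V\hat a$ points along $u_{1,\beta}$. Finally, $\widehat w_N/R=V\hat a_N+\hat b_N/R\to V\hat a$ in probability. This proves (i). ∎

### B.3 Below the Threshold: Convergence

Take $R=N^{1/B}$ and $\Lambda=\log(\lambda_\star/\lambda)\to\infty$, so that $N\lambda R^2=e^{-\Lambda}$. Define
$$F_N(a,b)=\frac{Ne^\Lambda}{\Lambda^2}L_N\big(\Lambda(RVa+b)\big)=\frac{e^\Lambda}{\Lambda^2}\sum_jq_j\ell(\Lambda t_j)+\frac12\|Va\|^2+\frac{\|b\|^2}{2R^2}.$$
Let $M_N(a,b)=\min_{j:q_j=1}t_j$. Let $\Pi$ be a Poisson process with intensity $\nu$, and put
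$$M(a,b)=\inf_{(S,\xi)\in\Pi}\big(a^\top S+b^\top\xi\big).$$

The probability that no surviving example falls in a set $D$ is $(1-\nu_R(D)/N)^N$. Take for $D$ a finite union of sets $\{t\le r\}$. By (D), the finite-dimensional distributions of $M_N$ converge to those of $M$ on $\{a>0\}$. There, $\mathbb P(M(a,b)=1)=0$. For other $a$, (I) and Fatou's lemma give $\mathbb P(M_N\le1/2)\to1$.

If $M_N\le1-\delta$ with $\delta\in(0,1)$, the first term of $F_N$ is at least $e^{\delta\Lambda}/(2\Lambda^2)$, which tends to infinity. If $M_N\ge1$ and $\Lambda\ge1$, that term is at most $\Lambda^{-2}\sum_jq_je^{1-t_j}1[t_j\ge1]$. For $a>0$, this bound has mean $O(\Lambda^{-2})$ by (D). So the finite-dimensional distributions of $F_N$ converge to those of
$$F(a,b)=\tfrac12\|Va\|^2\ \text{ if }M(a,b)\ge1,\qquad F(a,b)=\infty\ \text{ otherwise}.$$

The function $M$ is concave, upper semicontinuous and positively homogeneous. Almost surely it has three further properties.

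1. By (I), $M(a,b)\le0$ unless $a>0$.
2. Each set $\{\mathbf 1^\top S\le r(1+\|\xi\|)\}$ contains finitely many points of $\Pi$. So on $\{a>0\}$, $M$ is locally a minimum of finitely many linear functions, and $M(a,0)>0$.
3. Finitely many of the $\xi$-coordinates of $\Pi$ contain $0$ in the interior of their convex hull. So $M(a,b)\le C\|a\|-\|b\|/C$ for a random $C$.

These properties and the strict convexity of $\|Va\|^2$ verify the hypotheses of Lemma B.1. Therefore
$$\widehat u_N\Rightarrow U:=V\hat a/\|V\hat a\|,\qquad \hat a>0 .$$
Put $H(a)=\max_bM(a,b)$, which is positive, concave and homogeneous on $\{a>0\}$. Then $\hat a$ spans the unique ray maximizing $H(a)/\|Va\|$.

### B.4 Expected Shares

For $\tau\in\mathbb R^k$, write $e^\tau a=(e^{\tau_i}a_i)_i$. If $\beta^\top\tau=0$, the map $S\mapsto e^\tau S$ preserves $\nu$. Hence
$$H(e^\tau\,\cdot)\overset{d}{=}H(\cdot)\quad\text{as processes.} \tag{4}$$
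For such $\tau$, the variable
$$Y(\tau)=\sup_{a>0}\big\{\log H(a)-\log\|V(e^\tau a)\|\big\}$$
therefore has the same law as $Y(0)$.

The gradient of $\tau\mapsto\log\|V(e^\tau a)\|$ is $\operatorname{sh}(V(e^\tau a))$. This gradient and the Hessian are continuous, scale-invariant functions of $e^\tau a\in\mathbb R^k\setminus\{0\}$, so they are bounded by a deterministic constant. Consequently $|Y(\tau)-Y(0)|\le C\|\tau\|$. Evaluating the supremum at $\hat a$ also gives
$$Y(\tau)-Y(0)\ge-\tau^\top\operatorname{sh}(U)-C\|\tau\|^2 .$$

A bounded difference of two identically distributed variables has mean zero: clip both to $[-n,n]$ and let $n\to\infty$. So $\tau^\top\mathbb E\operatorname{sh}(U)\ge-C\|\tau\|^2$ for all $\tau\perp\beta$. Taking $\pm\tau$ small shows that $\mathbb E\operatorname{sh}(U)$ is a multiple of $\beta$. Its coordinates sum to one, so it equals $\beta/B$.

### B.5 Absence of Atoms and the Law for Two Parties

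Fix $a>0$, scaled so that $\prod_ia_i^{\beta_i}=1$. A concave function is differentiable almost everywhere. By Fubini's theorem, $H$ is almost surely differentiable at some fixed point. By (4) and homogeneity, the same holds at $a$.

For the points $(S_j,\xi_j)$ of $\Pi$, put $T_j=a^\top S_j$ and $D_j=(a_iS_{j,i}/T_j)_i$. In these coordinates $\nu$ is a product measure. The $D_j$ are therefore i.i.d. $\operatorname{Dirichlet}(\beta)$ marks, independent of the process $(T_j,\xi_j)_j$, and the law of that process does not depend on $a$.

At a maximizer of $b\mapsto\min_j(T_j+b^\top\xi_j)$, the origin lies in the convex hull of the active $\xi_j$. By Carathéodory's theorem, there is a probability vector $\gamma$, supported on at most $d-k+1$ points with affinely independent $\xi_j$, such that
$$\sum_j\gamma_j\xi_j=0,\qquad\sum_j\gamma_jT_j=H(a).$$
Order the points by $T_j$ and take the first such support in a fixed enumeration of the finite index sets. This makes $\gamma$ a measurable function of $(T_j,\xi_j)_j$.

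For every $a'>0$ we have $H(a')\le\sum_j\gamma_j\,a'^\top S_j$, with equality at $a$. Thus $\nabla H(a)=\sum_j\gamma_jS_j$. With the probability vector $W_j=\gamma_jT_j/H(a)$, we obtain
$$a_i\,\partial_i\log\frac{H(a)}{\|Va\|}=\sum_jW_jD_{j,i}-\operatorname{sh}_i(Va). \tag{5}$$
Given $W$, the sum has no atoms, because $k\ge2$. So (5) is almost surely nonzero, and $\mathbb P(U=Va/\|Va\|)=0$. This completes the proof of (ii).

Now let $k=2$, and put $X_j=D_{j,2}$ and $Z=\sum_jW_jX_j$. Suppose that $Va$ lies at angle $\delta\in(-\theta/2,\theta/2)$ from the bisector. Then
$$\operatorname{sh}_2(Va)=\frac{\sin(\theta/2+\delta)\cos(\theta/2-\delta)}{\sin\theta}=\frac12+\frac{\sin2\delta}{2\sin\theta}.$$
The superlevel sets of $H(a)/\|Va\|$ are convex cones, so this ratio is quasi-concave in $\delta$. Increasing $a_2$ increases $\delta$. Hence the maximizer $\Delta$ lies below $\delta$ when (5) is negative for $i=2$, and above $\delta$ when it is positive. Therefore
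$$\mathbb P(\Delta<\delta)=\mathbb P\big((2Z-1)\sin\theta<\sin2\delta\big).$$
For $|\delta|<\min(\theta/2,\pi/4)$, the right side is the distribution function of $\frac12\arcsin((2Z-1)\sin\theta)$. That variable lies in this interval almost surely, which proves (iii). ∎

## C Remaining Proofs

### C.1 Proof of Proposition 3.1

Write $z=te+\zeta$ and $v_i=e\cos\vartheta_i+p_i$, with $\zeta,p_i\perp e$. Note that $p_1\ne0$. Let $\mathcal K=\{z:V^\top z>0\}$. Since $f$ is even, the first-order condition is $\lambda w=2\int_{\mathcal K}\sigma(-w^\top z)\,z\,f(z)\,dz$.

Suppose that $w_\lambda=re$. We have $\nabla_\zeta f=-\zeta f$, so the divergence theorem gives
$$0=\int_{\mathcal K}\sigma(-rt)\,\zeta\,f(z)\,dz=C_1p_1+C_2p_2, \tag{6}$$
where $C_i>0$ is the integral of $\sigma(-rt)f$ over the $i$th facet of $\mathcal K$. So $p_2$ is a negative multiple of $p_1$.

Let $\zeta_1$ be the coordinate along $p_1$. Then $\mathcal K=\{-t\cot\vartheta_1<\zeta_1<t\cot\vartheta_2\}$. Integrating over $\zeta_1$ in the $p_1$-component of (6) produces the factor $\varphi(t\cot\vartheta_1)-\varphi(t\cot\vartheta_2)$, where $\varphi$ is the standard normal density. For $t\neq0$, this factor has a constant nonzero sign unless $|\cot\vartheta_1|=|\cot\vartheta_2|$. Opposite cotangents would mean $v_2=-v_1$. Hence $\vartheta_1=\vartheta_2$, and $v_2$ is the mirror image.

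Conversely, for the mirror image the objective is invariant under $\zeta\mapsto-\zeta$. Its unique minimizer is therefore $re$ for some $r$. Since $\mathcal K\subset\{t>0\}$, the first-order condition gives $r>0$.

Under oracle pruning, $z$ has the law $N(\mu,I_d)$ restricted to $\{v_1^\top z>0\}$. The analogue of (6) reads $0=C_1p_1$, which is false. ∎

### C.2 Proof of Corollary 4.5

Let $\mathcal W_-(u)=\sum_{i\ge2}\beta_i\log v_i^\top u$, and let $u_0=v_1,u_1,u_2,\dots$ be the iterates. Then $u_{n+1}$ maximizes $\beta_1\log u_n^\top u+\mathcal W_-(u)$. The coefficient of $u_n$ in $u_{n+1}$ is positive by the proof of Lemma A.2, so the panel stays linearly independent.

For $n\ge1$ the point $u_n$ is feasible, which gives
$$\mathcal W_-(u_{n+1})-\mathcal W_-(u_n)\ge-\beta_1\log u_n^\top u_{n+1}\ge0 .$$
Every term of $\mathcal W_-$ is nonpositive. Hence $u_n^\top u_{n+1}\to1$, and the utilities $v_i^\top u_n$ for $i\ge2$ stay bounded away from zero. The first-order condition is
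$$B\,u_{n+1}=\beta_1\frac{u_n}{u_n^\top u_{n+1}}+\nabla\mathcal W_-(u_{n+1}).$$
Every limit point $u$ is thus a unit vector with $\nabla\mathcal W_-(u)=(B-\beta_1)u$. It is therefore the unique maximizer of $\mathcal W_-$ on the ball. ∎
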